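# A Short Convergence Proof for Structured Phase Retrieval with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asif and Hegde showed that alternating minimization recovers a structured signal from the magnitudes of Gaussian measurements with a known offset. Convergence is locally linear once the number of measurements is of the order of a squared Gaussian width. The hard step, a uniform bound on the error caused by wrong signs, is delegated to a lemma that rests on chaining. We give a short and complete proof of their theorem. A scalar inequality bounds the sign error by a hinge function, and one Gaussian comparison then controls all directions and distances at once. The proof covers every constraint set and every offset, with explicit constants and no logarithmic factors. We also show that the initial radius cannot be an arbitrary number below one.**

## I. Introduction

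### A. Overview

In phase retrieval with side information, a signal $\mathbf x^*$ in a known set $S\subseteq\mathbb R^n$ is observed through

$$y_i=|\langle \mathbf a_i,\mathbf x^*\rangle+b_i|,\qquad i=1,\dots,m, \tag{1}$$

where the vectors $\mathbf a_i$ and the offsets $b_i$ are known. A natural recovery method reads the missing signs off the current estimate, solves the resulting least squares problem over $S$, and repeats. The main theorem of Asif and Hegde [1, Theorem IV.1] says that this method converges linearly from a good starting point.

The difficulty is to show that the error caused by wrong signs is a small fraction of the current estimation error. Since the measurements are reused, this must hold simultaneously at all points of $S$ near $\mathbf x^*$, however close. Moreover, the signs are discontinuous functions of the estimate.

### B. Our contributions

We prove the theorem, including this uniform bound, in about a page. The starting point is that, for real $z$ and $u$,

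$$|z|\,\mathbf 1\{|z|\le |u|\}\ \le\ (2|u|-|z|)_+, \tag{2}$$

where $s_+=\max(s,0)$. The right side is *convex* in $u$. The Euclidean norm of a vector of such terms is therefore a supremum of affine functions, and the Sudakov–Fernique inequality applies to it directly. What remains is a one-dimensional integral.

The argument needs no nets, chaining, count of wrong signs, union bound over subsets of measurements, or decomposition by distance to $\mathbf x^*$. It also needs no assumption on the distribution of the offsets. The result is Theorem IV.1 below.

## II. Background

Netrapalli, Jain and Sanghavi [2] analyzed alternating minimization with fresh samples in each step. Waldspurger [3] removed the resampling for unstructured complex signals; her Lemma 3.3 bounds the norm of a vector of terms like the left side of (2).

The closest work for structured signals is that of Soltanolkotabi [4], who analyzed projected gradient descent for general constraints in terms of Gaussian width. Jagatap and Hegde [5, Lemma C.1] used his generic chaining estimate to bound the sign error for sparse models, and this is the lemma invoked in [1]. Another route, taken for unstructured signals by Tan and Vershynin [6], first bounds the number of wrong signs and then bounds the energy of every small subset of the measurements. All of [2]–[6] concern zero offsets.

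Several of our ingredients are borrowed. The reduction of the least squares step to a sign error bound is from [1]. Replacing an indicator by a Lipschitz majorant is common in this literature [4], [7], and hinge majorants are familiar from classification. Splitting the measurement matrix along $\mathbf x^*$ is also standard [2]. Our comparison is the one in the usual proof of Chevet's inequality [8], with a mean added. Gaussian comparison has been applied to alternating minimization with fresh samples in [9]. Our contribution is to choose a convex majorant, so that a single comparison gives the entire uniform bound.

## III. Phase retrieval with side information

Let $\mathbf A$ be the $m\times n$ matrix with rows $\mathbf a_i^T$. We write $\|\cdot\|$ for the Euclidean norm. Absolute values, signs, positive parts, inequalities and the product $\circ$ act on vectors entrywise. Any value in $\{-1,0,1\}$ may be used for $\operatorname{sign}(0)$.

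The refinement method of [1], with a solver tolerance $\varepsilon\ge0$, is as follows.

> **Algorithm 1** Iterative refinement [1, Algorithm 2]
>
> Start from $\mathbf x^0\in S$. For $t=0,1,2,\dots$:
>
> 1. Set $\mathbf p^{t+1}=\operatorname{sign}(\mathbf A\mathbf x^t+\mathbf b)$.
> 2. Choose any $\mathbf x^{t+1}\in S$ such that
> $$\|\mathbf A\mathbf x^{t+1}+\mathbf b-\mathbf p^{t+1}\circ\mathbf y\|\le(1+\varepsilon)\inf_{\mathbf x\in S}\|\mathbf A\mathbf x+\mathbf b-\mathbf p^{t+1}\circ\mathbf y\|.$$

As in [1, Theorem IV.1], the accuracy of $\mathbf x^0$ is a hypothesis. The point $\mathbf x^0$ may depend on the data in any way.

## IV. Analysis

### A. Assumptions

We work under the following conditions:

(a) The entries of $\mathbf A$ are independent standard Gaussians.

(b) The vector $\mathbf b$ is deterministic, or random and independent of $\mathbf A$.

(c) The set $S$ and the signal $\mathbf x^*\in S$ are fixed, and $\mathbf y$ is given by (1).

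Condition (b) includes the i.i.d. offsets of [1]. Leaving aside the trivial case $S=\{\mathbf x^*\}$, define the set of error directions and its Gaussian width by

$$V=\left\{\frac{\mathbf x-\mathbf x^*}{\|\mathbf x-\mathbf x^*\|}:\mathbf x\in S\setminus\{\mathbf x^*\}\right\},\qquad \omega=\mathbb E\sup_{\mathbf v\in V}\langle\boldsymbol\gamma,\mathbf v\rangle,$$

where $\boldsymbol\gamma\sim\mathcal N(0,\mathbf I_n)$. The normalization of the width $\omega(S)$ is left implicit in [1]. Ours is the one that governs the lower bound on $\|\mathbf A(\mathbf x-\mathbf x^*)\|$ used there. It is at most the width of the set of all normalized differences of points of $S$. For $k$-sparse signals, $V$ consists of $2k$-sparse unit vectors, so $\omega^2=O(k\log n)$, in agreement with [1].

### B. Gaussian tools

We use three classical facts.

**Comparison** (Sudakov–Fernique with means [10], [11, Theorem 1.2]). If two Gaussian families satisfy $\mathbb EX_j=\mathbb EY_j$ and $\operatorname{Var}(X_j-X_k)\le\operatorname{Var}(Y_j-Y_k)$ for all $j,k$, then $\mathbb E\sup_jX_j\le\mathbb E\sup_jY_j$. This holds for finite families. By monotone convergence along a countable dense set, it extends to continuous processes indexed by a subset of Euclidean space.

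**Concentration** [12, Theorem 5.6]. If $f$ is $L$-Lipschitz in the Frobenius norm, then for $\tau>0$,

$$\mathbb P\{f(\mathbf A)>\mathbb Ef(\mathbf A)+\tau\}\le e^{-\tau^2/(2L^2)}.$$

**Gordon's bound** [13]. For a set $V$ of unit vectors with width $\omega$, and $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_m)$,

$$\mathbb E\inf_{\mathbf v\in V}\|\mathbf A\mathbf v\|\ge\mathbb E\|\boldsymbol\xi\|-\omega\ge\sqrt m-1-\omega .$$

The last fact serves only for the linear least squares step. It plays no part in bounding the sign error.

### C. Iterative refinement

Put $\mathbf z=\mathbf A\mathbf x^*+\mathbf b$, so that $\mathbf y=|\mathbf z|$. Each step of Algorithm 1 is a linear regression in which $\mathbf z$ is corrupted by the *sign error* $\boldsymbol\Delta(\mathbf x^t)$, where

$$\boldsymbol\Delta(\mathbf x)=\operatorname{sign}(\mathbf A\mathbf x+\mathbf b)\circ|\mathbf z|-\mathbf z .$$

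We will show that $\|\boldsymbol\Delta(\mathbf x)\|\le12\sqrt{\delta m}\,\|\mathbf x-\mathbf x^*\|$ for all $\mathbf x\in S$ within relative distance $\delta$ of $\mathbf x^*$. This gives any prescribed rate of convergence.

**Theorem IV.1.** *Let $0<\rho<1$ and $\varepsilon\ge0$, and suppose that*

$$0<\delta\le\left(\frac{\rho}{13(2+\varepsilon)}\right)^2,\qquad m\ge\frac{4(\omega+1)^2}{\delta}.$$

*With probability at least $1-2e^{-\delta^3m/8}$, every run of Algorithm 1 from every $\mathbf x^0\in S$ with $\|\mathbf x^0-\mathbf x^*\|\le\delta\|\mathbf x^*\|$ satisfies*

$$\|\mathbf x^{t+1}-\mathbf x^*\|\le\rho\,\|\mathbf x^t-\mathbf x^*\|\qquad\text{for all }t\ge0. \tag{3}$$

The statement in [1] writes only $0<\delta<1$, but its argument takes $\delta$ to be a sufficiently small constant. We have made that requirement explicit, without optimizing the constants. Section V shows that it cannot be dropped.

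*Proof:* Condition on $\mathbf b$. Suppose that $\mathbf x^*\ne0$; the case $\mathbf x^*=0$ is treated at the end. Dividing $\mathbf x^*$, $S$, $\mathbf b$, $\mathbf y$ and the iterates by $\|\mathbf x^*\|$ leaves $V$ unchanged, so we may assume $\|\mathbf x^*\|=1$.

*Step 1: a convex majorant.* Let $\mathbf x=\mathbf x^*+r\mathbf v$ with $\mathbf v\in V$ and $0<r\le\delta$. If $\Delta_i(\mathbf x)\ne0$, then adding $r\langle\mathbf a_i,\mathbf v\rangle$ to $z_i$ changes its sign. In that case $|z_i|\le r|\langle\mathbf a_i,\mathbf v\rangle|$, and so

$$|\Delta_i(\mathbf x)|\le2|z_i|\le4r|\langle\mathbf a_i,\mathbf v\rangle|-2|z_i|\le4r\left(|\langle\mathbf a_i,\mathbf v\rangle|-\frac{|z_i|}{2\delta}\right).$$

Also $\boldsymbol\Delta(\mathbf x^*)=0$. Hence every $\mathbf x\in S$ with $\|\mathbf x-\mathbf x^*\|\le\delta$ satisfies

$$\|\boldsymbol\Delta(\mathbf x)\|\le4F(\mathbf A)\,\|\mathbf x-\mathbf x^*\|,\qquad F(\mathbf A):=\sup_{\mathbf v\in V}\left\|\left(|\mathbf A\mathbf v|-\frac{|\mathbf A\mathbf x^*+\mathbf b|}{2\delta}\right)_+\right\|. \tag{4}$$

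*Step 2: the mean of $F$.* Let $\mathbf g=\mathbf A\mathbf x^*$ and $\mathbf P=\mathbf I-\mathbf x^*\mathbf x^{*T}$. Then $\mathbf g$ is standard Gaussian and independent of $\mathbf{AP}$, and $|\mathbf A\mathbf v|\le|\mathbf{APv}|+|\mathbf g|$ for unit vectors $\mathbf v$. Condition on $\mathbf g$ and put

$$\mathbf c=|\mathbf g|-\frac{|\mathbf g+\mathbf b|}{2\delta}.$$

For any $\mathbf w\in\mathbb R^m$, optimizing first the signs and then the magnitudes of the entries of $\mathbf q$ gives

$$\|(|\mathbf w|+\mathbf c)_+\|=\sup_{\|\mathbf q\|\le1}\big\{\langle\mathbf q,\mathbf w\rangle+\langle|\mathbf q|,\mathbf c\rangle\big\}. \tag{5}$$

Take fresh independent standard Gaussian vectors $\boldsymbol\xi\in\mathbb R^m$ and $\boldsymbol\gamma\in\mathbb R^n$. For $\|\mathbf q\|\le1$ and $\mathbf v\in V$, define

$$X_{\mathbf q,\mathbf v}=\langle\mathbf q,\mathbf{APv}\rangle+\langle|\mathbf q|,\mathbf c\rangle,\qquad Y_{\mathbf q,\mathbf v}=\langle\mathbf q,\boldsymbol\xi\rangle+\langle\boldsymbol\gamma,\mathbf v\rangle+\langle|\mathbf q|,\mathbf c\rangle .$$

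By (5), $F\le\sup X$. The two processes have the same means, and

$$\begin{aligned}
\operatorname{Var}(X_{\mathbf q,\mathbf v}-X_{\mathbf q',\mathbf v'})
&=\|(\mathbf q\mathbf v^T-\mathbf q'\mathbf v'^T)\mathbf P\|_F^2\le\|\mathbf q\mathbf v^T-\mathbf q'\mathbf v'^T\|_F^2\\
&=\|\mathbf q-\mathbf q'\|^2+\langle\mathbf q,\mathbf q'\rangle\|\mathbf v-\mathbf v'\|^2\\
&\le\|\mathbf q-\mathbf q'\|^2+\|\mathbf v-\mathbf v'\|^2=\operatorname{Var}(Y_{\mathbf q,\mathbf v}-Y_{\mathbf q',\mathbf v'}).
\end{aligned}$$

Apply the comparison inequality, evaluate $\sup Y$ by (5), and average over $\mathbf g$. This gives

$$\mathbb EF\le\omega+\mathbb E\|(|\boldsymbol\xi|+\mathbf c)_+\|. \tag{6}$$

The standard Gaussian density $\varphi$ satisfies $e^{|s|}\varphi(s)\le\sqrt{e/(2\pi)}<0.66$. Whatever the value of $b_i$, it follows that

$$\mathbb Ee^{c_i}\le0.66\int_{\mathbb R}e^{-|s+b_i|/(2\delta)}\,ds=0.66\cdot4\delta .$$

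Moreover, $\mathbb Ee^{|\xi_i|}=2\sqrt e\;\mathbb P\{\xi_i\le1\}<2.78$, and $s_+^2\le4e^{s-2}$ because $s/2\le e^{s/2-1}$. Therefore

$$\mathbb E(|\xi_i|+c_i)_+^2\le4e^{-2}\cdot2.78\cdot0.66\cdot4\delta<4\delta .$$

By (6) and Jensen's inequality, $\mathbb EF\le\omega+2\sqrt{\delta m}$.

*Step 3: contraction.* Set $\tau=\frac12\sqrt{\delta m}$, so that $\omega+1\le\tau$. In the Frobenius norm, $F$ is Lipschitz with constant $1+1/(2\delta)\le1/\delta$, and $\mathbf A\mapsto-\inf_{\mathbf v\in V}\|\mathbf A\mathbf v\|$ is $1$-Lipschitz. Apply concentration to both functions, using Step 2 and Gordon's bound for their means. With probability at least $1-2e^{-\delta^3m/8}$,

$$F(\mathbf A)\le3\sqrt{\delta m},\qquad\inf_{\mathbf v\in V}\|\mathbf A\mathbf v\|\ge(1-\sqrt\delta)\sqrt m\ge\tfrac{12}{13}\sqrt m. \tag{7}$$

Assume (7), and suppose that $\|\mathbf x^t-\mathbf x^*\|\le\delta$. The residual of a point $\mathbf x$ in line 2 of Algorithm 1 is $\mathbf A(\mathbf x-\mathbf x^*)-\boldsymbol\Delta(\mathbf x^t)$. Since $\mathbf x^*\in S$,

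$$\|\mathbf A(\mathbf x^{t+1}-\mathbf x^*)-\boldsymbol\Delta(\mathbf x^t)\|\le(1+\varepsilon)\|\boldsymbol\Delta(\mathbf x^t)\|.$$

The triangle inequality, (4) and (7) now give

$$\begin{aligned}
\tfrac{12}{13}\sqrt m\,\|\mathbf x^{t+1}-\mathbf x^*\|&\le\|\mathbf A(\mathbf x^{t+1}-\mathbf x^*)\|\le(2+\varepsilon)\|\boldsymbol\Delta(\mathbf x^t)\|\\
&\le12(2+\varepsilon)\sqrt{\delta m}\,\|\mathbf x^t-\mathbf x^*\|.
\end{aligned} \tag{8}$$

Since $13(2+\varepsilon)\sqrt\delta\le\rho$, this proves (3) at step $t$. In particular $\|\mathbf x^{t+1}-\mathbf x^*\|\le\delta$, so induction applies.

Finally, if $\mathbf x^*=0$, the hypothesis forces $\mathbf x^0=\mathbf x^*$. The second bound in (7) holds as before, and $\boldsymbol\Delta(\mathbf x^*)=0$. The first line of (8) then keeps every iterate at $\mathbf x^*$. ∎

*Remark (noise).* Suppose that $\mathbf y=|\mathbf z|+\boldsymbol\eta$ for an arbitrary vector $\boldsymbol\eta$. In Step 3, $\boldsymbol\Delta(\mathbf x^t)$ is replaced by $\boldsymbol\Delta(\mathbf x^t)+\mathbf p^{t+1}\circ\boldsymbol\eta$. On the same event, (3) then holds with the extra term $\nu=\frac{13}{12}(2+\varepsilon)\|\boldsymbol\eta\|/\sqrt m$ on the right, provided that $\nu\le(1-\rho)\delta\|\mathbf x^*\|$. This last condition keeps the iterates in the initial ball.

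## V. An example

The following example is not needed for the proof. It shows that $\delta$ must be restricted in any version of Theorem IV.1, even under the assumptions of [1]. It uses a standard Gaussian integral over a wedge; compare [6].

Take $S=\mathbb R^2$, $\varepsilon=0$ and i.i.d. standard Gaussian offsets. Fix $\delta=\sin\theta$ with $0<\theta<\pi/2$. For $L\ge1$, set

$$\mathbf x^*=L(1,0),\qquad\mathbf x^0=L\cos\theta\,(\cos\theta,\sin\theta),$$

so that $\|\mathbf x^0-\mathbf x^*\|=\delta\|\mathbf x^*\|$. By the law of large numbers, almost surely as $m\to\infty$,

$$\frac{\mathbf x^1-\mathbf x^*}{L}=\frac1L(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\boldsymbol\Delta(\mathbf x^0)\ \longrightarrow\ \boldsymbol\mu_L:=\frac1L\,\mathbb E[\Delta_1(\mathbf x^0)\,\mathbf a_1].$$

As $L\to\infty$, the variable $\Delta_1(\mathbf x^0)/L$ tends almost surely to $-2a_{11}\mathbf 1\{\mathbf a_1\in W\}$, where

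$$W=\{\pm R(\sin\psi,-\cos\psi):R>0,\ 0<\psi<\theta\}.$$

Its absolute value is at most $2(|a_{11}|+|b_1|)$. Dominated convergence and polar coordinates therefore give

$$\lim_{L\to\infty}\boldsymbol\mu_L=-\frac4\pi\int_0^\theta(\sin^2\psi,\,-\sin\psi\cos\psi)\,d\psi=\frac2\pi\big(\delta\cos\theta-\theta,\ \delta^2\big).$$

Consequently, whenever

$$\rho<\kappa(\delta):=\frac{2}{\pi\delta}\sqrt{(\theta-\delta\cos\theta)^2+\delta^4},$$

there is a fixed $L$ for which (3) fails at $t=0$ with probability tending to one as $m\to\infty$.

Since $\kappa(\delta)\ge2\delta/\pi$, the radius must shrink to zero with the prescribed rate. Since $\kappa(\delta)\to\sqrt{1+4/\pi^2}>1$ as $\delta\to1$, no rate $\rho<1$ is possible for $\delta$ close to one, however many measurements are taken.
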